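# Learning Near-Optimal Finite-Window Policies in POMDPs at the Parametric Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long a trajectory is needed to learn an $\epsilon$-optimal finite-window policy in a tabular partially observable Markov decision process (POMDP) with positive transition probabilities. Without rank conditions, the best available bound scales as $\epsilon^{-2-\eta}$, where the excess exponent $\eta$ is the cost of estimating long windows. We remove this excess. With $S$ hidden states, $A$ actions and $O$ observations, a uniformly random trajectory of length $C A^{2S-2}(O+\log(A/\delta))/((1-\gamma)\epsilon)^{2}$ suffices. Here $C$ depends only on $S$ and the smallest transition probability, and the observation kernel is arbitrary. For such trajectories, a lower bound matches the dependence on $\epsilon$, on the discount $\gamma$, on the confidence $\delta$ and, up to a logarithm, on $A$. The main tool is an inequality for any two $S$-state POMDPs: their distance over $t$ steps is at most a polynomial in $t$ times their distance over $2S-1$ steps.

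## I. Introduction

In a POMDP, an agent controls a state that it sees only through noisy observations. Good decisions may depend on the whole past, and learning can take exponentially many samples [2]. A standard remedy is to act on the last $m$ steps only, treating these windows as the states of a *superstate MDP*. When the filter forgets its prior geometrically, windows of length proportional to $\log(1/\epsilon)$ suffice for $\epsilon$-optimality [3], [5].

Finite-sample guarantees for this approach appear in [4], [5], and for constrained problems in [6]. The strongest one that we know, and our starting point, is due to Jordan and Kamgarpour [1]. They assume that transition probabilities are at least $\alpha$ and observation probabilities at least $\beta$, and they estimate the superstate MDP by counting windows. Their trajectory length is exponential in $m$. Once $m$ is tuned to the accuracy, it scales as

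$$
\big((1-\gamma)^2\epsilon\big)^{-(2+\eta)},\qquad \eta=\frac{2\log(A/\beta)}{\log\big(1/(1-S\alpha\beta)\big)}. \tag{1}
$$

For the parameter values of their two-state example, $\eta$ exceeds $3800$.

An excess exponent might seem unavoidable. Hu and Wager [7] prove that it is, for off-policy evaluation in mixing POMDPs, and they ask whether bounding the number of hidden states changes this. Parametric rates are known for methods that recover the kernels [8], [9], but these require lower bounds on singular values. Whether kernel recovery is necessary for infinite-horizon learning is raised in [9]. We show that neither an excess exponent nor kernel recovery is needed.

**Contributions.**

1. Assuming only positive transitions, we learn an $\epsilon$-optimal finite-window policy from one trajectory whose length scales as $((1-\gamma)\epsilon)^{-2}$ and does not depend on $m$, see Theorem 1.
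2. We prove a matching lower bound for uniformly random actions, including the exponent of $A$. A prefactor exponential in $S$ remains necessary under adaptive exploration, see Theorem 2.
3. We prove that errors on $2S-1$ steps grow only polynomially with the horizon, see Proposition 2. Hence, if restarts are allowed, *all* POMDPs with a fixed number of states are learnable from polynomially many samples, see Corollary 1.

Proposition 2 is a quantitative form of Paz's theorem [10] that two $S$-state models which agree on $2S-1$ steps agree forever. Three related results treat special cases. Abraham, Gassiat and Naulet [11] control the divergence rate of weakly dependent two-state hidden Markov models by the law of three observations, and fit that law by minimum distance, as we do. Sekhari et al. [12] extrapolate the rewards of a fixed policy in a low-rank MDP using the Cayley–Hamilton theorem. Kwon et al. [13] match low-order moments when the hidden variable never changes. Our setting involves products of noncommuting matrices selected by a history-dependent policy.

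## II. Preliminaries

**Notation.** We write $[k]=\{1,\dots,k\}$ and $\mathrm{sp}(f)=\sup f-\inf f$. Distributions over states are row vectors, $\mathbf 1$ is the all-ones column, and logarithms are natural.

### A. Problem Formulation

**POMDP.** We use the model of [1]. The state, action and observation sets $\mathcal S,\mathcal A,\mathcal O$ have sizes $S\ge2$, $A\ge2$ and $O$. Starting from $s_1\sim\mu$, the agent sees $o_t\sim\mathbb O(\cdot\mid s_t)$, plays $a_t$ and receives $r_t=r(o_t,a_t)\in[-1,1]$. The state then moves to $s_{t+1}\sim P_{a_t}(s_t,\cdot)$. All of $\mu,P,\mathbb O,r$ are unknown.

**Histories and policies.** Let $\mathcal H^t$ be the set of histories $h_t=(o_1,a_1,\dots,a_{t-1},o_t)$. The window $\langle h\rangle\in\mathcal H^{\le m}$ is the suffix of $h$ with $m$ observations, or $h$ itself if $h$ is shorter. The class $\Pi^\infty$ consists of all maps from histories to actions, and $\Pi^m$ of those that depend only on the window. Put

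$$
V_k(\pi)=\mathbb E_\pi\sum_{t\ge k}\gamma^{t-k}r_t,\qquad V=V_1,\qquad V^\star=\max_{\pi\in\Pi^\infty}V(\pi).
$$

We call $\pi^m$ **$\epsilon$-optimal from time $k$** if, for every $\pi\in\Pi^\infty$, switching from $\pi$ to $\pi^m$ at time $k$ lowers $V_k$ by at most $\epsilon$. For $k=1$ this means $V^\star-V(\pi^m)\le\epsilon$.

### B. Word Representation of a POMDP

**Word functions.** A *model* is a triple $(\nu,P,\mathbb O)$ on $S$ states, with initial distribution $\nu$. Let $\Sigma=\mathcal O\times\mathcal A$. For a letter $(o,a)$ and a word $u=x_1\cdots x_t\in\Sigma^t$, define

$$
B_{(o,a)}=\mathrm{diag}\big(\mathbb O(o\mid\cdot)\big)P_a,\qquad B_u=B_{x_1}\cdots B_{x_t},\qquad p_\nu(u)=\nu B_u\mathbf 1 .
$$

The *word function* $p_\nu$ gives the probability of the observations in $u$ when the actions in $u$ are played. It ignores the last action, so it is also defined on histories. We write $p_\nu(o\mid u)=p_\nu(uo)/p_\nu(u)$.

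**Policy norms.** Let $\Sigma^t_\pi$ be the set of words of length $t$ whose actions follow $\pi$. For a real function $f$ on words, let

$$
\|f\|_t=\max_{\pi\in\Pi^\infty}\sum_{u\in\Sigma^t_\pi}|f(u)|,\qquad \|f\|_0=|f(\varnothing)|.
$$

Word functions satisfy $\|p\|_t=1$. The quantity $\|p-\hat p\|_t$ is the largest $\ell_1$ distance between the two $t$-step trajectory laws under a common policy, so it is nondecreasing in $t$. For ordinary vectors we write the $\ell_1$ norm as $|\cdot|_1$.

A policy can choose its continuation separately after each prefix. Therefore

$$
\|f\|_{k+l}=\max_\pi\sum_{u\in\Sigma^k_\pi}\|f(u\,\cdot)\|_l. \tag{2}
$$

The product $(f*g)(z)=\sum_{z=uv}f(u)g(v)$ is associative, and its unit $I$ is the indicator of the empty word. By (2),

$$
\|f*g\|_t\le\sum_{k=0}^t\|f\|_k\|g\|_{t-k}. \tag{3}
$$

## III. Model-Based Learning Algorithm

Throughout, we fix

$$
n=2S-1,\qquad c=\lceil 64S^2\log(12S)\rceil .
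$$

### A. Approach and Challenges

We count only blocks of length $n$, whatever the accuracy. We fit an $S$-state model to these counts and compute the superstate MDP from the fitted model. This raises two difficulties.

1. **Extrapolation.** The kernels need not be identifiable, so the fitted ones may be far from the truth. We must pass from short blocks to long histories without comparing parameters.
2. **Uniformity in time.** A prediction error that grows with the history would leave extra factors in the rate. We need one bound for all times and all policies.

Propositions 2 and 3 resolve these in turn.

### B. Sampling & Model Estimation Phase

The agent plays uniformly random actions for $T=nN$ steps and cuts the trajectory into $N$ blocks of length $n$. We also treat a variant *with restarts*, in which every block starts afresh from $\mu$.

**Transition probabilities.** For $h\in\mathcal H^n$, let $\tilde p(h)$ be $A^{n-1}$ times the fraction of blocks with history $h$. We measure fit by

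$$
\|f\|_\square=\max_{a_1,\dots,a_{n-1}}\ \max_{\phi_1,\dots,\phi_n:\,\mathcal O\to\{\pm1\}}\Big|\sum_{o_1,\dots,o_n}f(o_1,a_1,\dots,o_n)\prod_{i=1}^n\phi_i(o_i)\Big|.
$$

Given a tolerance $\xi$, we choose any $S$-state model $(\hat\nu,\hat P,\hat{\mathbb O})$, with word function $\hat p$, such that

$$
\|\hat p-\tilde p\|_\square\le2\xi,\qquad \hat P_a\ge\alpha\ \text{ and }\ \hat{\mathbb O}>0\ \text{ entrywise}. \tag{4}
$$

If there is none, the output is arbitrary.

**Rewards.** We set $\hat r(o,a)=r(o,a)$ for pairs that occur in the data, and $\hat r(o,a)=0$ for the others.

### C. Value Iteration Phase

For a window $w$ with last observation $o(w)$, we start from $\hat Q_0=0$ and iterate

$$
\hat Q_k(w,a)=\hat r(o(w),a)+\gamma\sum_{o}\hat p(o\mid wa)\max_{a'}\hat Q_{k-1}(\langle wao\rangle,a'). \tag{5}
$$

> **Algorithm 1: Finite-Window Policies from Short Blocks**
>
> **Input:** $S,\alpha,\xi,T,m,K$.
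>
> *Phase 1: Sampling & model estimation*
> 1. Collect $T$ steps with uniformly random actions.
> 2. Compute $\tilde p$ and $\hat r$, and choose a model satisfying (4).
>
> *Phase 2: Value iteration*
>
> 3. Apply (5) for $k=1,\dots,K$.
>
> **Output:** $\pi^m(w)\in\arg\max_a\hat Q_K(w,a)$.

### D. Assumptions & Guarantees

We keep the first assumption of [1] and drop the second, which bounds $\mathbb O$ from below.

**Assumption 1.** For some $\alpha>0$, every entry of every $P_a$ is at least $\alpha$.

Note that $\alpha\le1/S\le1/2$. Let $\bar\mu$ be the stationary distribution of $\bar P=A^{-1}\sum_aP_a$. Its entries are at least $\alpha$.

**Theorem 1.** *Let Assumption 1 hold and let $\epsilon,\delta\in(0,1]$. Put $\epsilon_0=(1-\gamma)\epsilon$ and $L=600\,(4S)^n\,c!\,\alpha^{-c-3}$. Run Algorithm 1 with $\xi=\epsilon_0/L$ and*

$$
T\ge\frac{10n^2L^2}{\alpha^2}\cdot\frac{A^{2S-2}\big(O+\log(A/\delta)\big)}{(1-\gamma)^2\epsilon^2},\qquad
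m\ge\frac1\alpha\log\frac{40}{\alpha\epsilon_0},\qquad
K\ge\frac{\log(10/\epsilon_0)}{1-\gamma}.
$$

*With probability at least $1-\delta$, the policy $\pi^m$ is $\epsilon$-optimal from time $m$, whatever $\mu$ is. If $\mu=\bar\mu$, or if restarts are used, then on the same event*

$$
V^\star-V(\pi^m)\le\epsilon .
$$

**Remarks.**

1. Compared with (1), the exponent of $1/\epsilon$ falls from $2+\eta$ to $2$, and that of $1/(1-\gamma)$ from $4+2\eta$ to $2$. No logarithm of either quantity remains.
2. The guarantee in [1] is stated from time $1$ for arbitrary $\mu$. No single-trajectory learner can achieve this, because the trajectory contains only one draw from $\mu$. The appendix gives a counterexample. The gap in [1] is that the forgetting bound of their Lemma 1 is also applied to windows shorter than $m$.
3. The prefactor $10n^2L^2/\alpha^2$ is at most $\alpha^{-CS^2\log S}$ for an absolute constant $C$. It is very large, so the improvement is in the rate and need not hold at every fixed accuracy. Theorem 2 shows that this rate forces a prefactor exponential in $S$.
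4. The fit (4) is nonconvex. Changing $\nu$ and each kernel row by at most $\xi/(2n)$ in $\ell_1$ changes the law of a block by at most $\xi$, so it suffices to search a net of that resolution. With the smallest allowed $T,m,K$, the running time is polynomial in $1/\epsilon_0$ for fixed $S,A,O,\alpha,\delta$. It is exponential in the number of model parameters.

The next result shows that the rate is optimal, even under both assumptions of [1].

**Theorem 2.** *There is an absolute constant $c_0>0$, and for all $S,A\ge2$ there is $\gamma_0<1$, such that the following holds for $\gamma\in[\gamma_0,1)$, $\epsilon\in(0,1]$ and $\delta\in(0,1/8]$. Consider the POMDPs with $S$ states, $A$ actions, two observations, $P_a\ge1/(2S)$, $\mathbb O\ge1/4$ and $\mu=\bar\mu$. Suppose that in each of them a learner, given one trajectory of length $T$, returns $\pi\in\Pi^\infty$ with $V^\star-V(\pi)\le\epsilon$ with probability at least $1-\delta$.*

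*(a) If the learner's actions are uniformly random, then*
$$T\ge c_0\frac{A^{2S-2}\log(1/\delta)}{(1-\gamma)^2\epsilon^2}.$$

*(b) For any adaptive choice of actions,*
$$T\ge c_0\frac{A^{S-1}\log(1/\delta)}{S^4(1-\gamma)^2\epsilon^2}.$$

With restarts, Assumption 1 can be removed at the cost of a higher power of $1/(1-\gamma)$.

**Corollary 1.** *Consider an arbitrary POMDP and $\epsilon,\delta\in(0,1]$. For an absolute constant $C$, at most*

$$
\Big(\frac{S}{1-\gamma}\Big)^{CS^2\log S}\cdot\frac{A^{2S-2}\big(O+\log(A/\delta)\big)}{\epsilon^2}
$$

*uniformly random steps with restarts suffice to find a model with the following property. With probability at least $1-\delta$, its values satisfy $|V(\pi)-\hat V(\pi)|\le\epsilon$ for all $\pi\in\Pi^\infty$ and all rewards $r:\Sigma\to[-1,1]$.*

This is consistent with the lower bound of [2], where the total number of states grows with the horizon. The proof is in Section IV-C.

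## IV. Proof of Theorem 1

We first recall filter stability and bound the error on one block. We then extend this bound to long histories and to one-step predictions, and finally to values.

For the true POMDP, set $\nu=\bar\mu$ for a single trajectory and $\nu=\mu$ with restarts, and write $p=p_\nu$. In both cases $\mu\le\nu/\alpha$ entrywise, so $p_\mu\le p/\alpha$.

### A. Filter Stability

We use the following classical bound, see [14]. A proof is included in the appendix.

**Lemma 1.** *In a model satisfying Assumption 1, let $u\in\Sigma^k$ have positive probability under two initial distributions $b,b'$. Then $|p_b(\cdot\mid u)-p_{b'}(\cdot\mid u)|_1\le2(1-\alpha)^k$.*

Conditioning on a prefix only changes the initial distribution. The lemma therefore also bounds the effect of deleting all but the last $k$ letters of a word.

### B. Model Estimation Guarantee

**Proposition 1.** *Let Assumption 1 hold, let $\xi\in(0,1]$, and let $N\ge10nA^{n-1}(O+\log(A/\delta))/(\alpha\xi)^2$. With probability at least $1-\delta$, the constraints (4) are feasible, every solution satisfies*

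$$
\|p-\hat p\|_n\le3(2S)^n\xi, \tag{6}
$$

*and the set $\mathcal U=\{o:\hat r(o,\cdot)\ne r(o,\cdot)\}$ satisfies $\mathbb O(\mathcal U\mid s)\le\xi$ for all $s$.*

*Proof.* **Concentration.** Fix actions and signs as in the definition of $\|\cdot\|_\square$. Let $Z_j$ equal $A^{n-1}\prod_i\phi_i(o_i)$, evaluated on block $j$, if that block uses the fixed actions, and zero otherwise. Let $s^j$ be the first state of block $j$ and put $g(s)=\mathbb E[Z_j\mid s^j=s]$. Then $|g|\le1$ and $\mathbb E[Z_j^2\mid s^j]=A^{n-1}$. Applied to $\tilde p-p$, this test has value $N^{-1}\sum_jZ_j-\nu g$.

We center the sum using Poisson's equation [15]. For a single trajectory, let $\psi=\sum_{k\ge0}(\bar P^{nk}g-\nu g)$. Since $\bar P$ contracts total variation by $1-S\alpha$, we have $|\psi|\le2/(S\alpha)\le1/\alpha$. Also $\psi-\bar P^n\psi=g-\nu g$. With restarts, let $\psi=0$. In both cases,

$$
Y_j=Z_j-\nu g+\psi(s^{j+1})-\psi(s^j)
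$$

equals $Z_j+\psi(s^{j+1})$ minus its conditional mean given the past. For a single trajectory, the past includes $s^j$.

Put $b=A^{n-1}/\alpha^2$. Since $A^{n-1}\ge4$ and $\alpha\le1/2$, we have $|Y_j|\le A^{n-1}+1+2/\alpha\le b$. The conditional variance is at most $2A^{n-1}+2/\alpha^2\le b$. Freedman's inequality (see the appendix) gives

$$
\Pr\Big(\Big|\sum_jY_j\Big|\ge N\xi/2\Big)\le2e^{-N\xi^2/(10b)}.
$$

The $\psi$ terms telescope to at most $2/\alpha\le N\xi/2$ in absolute value. A union bound over the $2^{nO}A^{n-1}$ tests gives $\|\tilde p-p\|_\square\le\xi$ with probability at least $1-\delta/2$. On this event the true model, with $\mathbb O$ perturbed slightly to be positive, satisfies (4). Every solution of (4) has $\|p-\hat p\|_\square\le3\xi$.

**Change of norm.** The vectors $\mathbb O(\cdot\mid s)$ and $\hat{\mathbb O}(\cdot\mid s)$ span a subspace $\mathcal E\subseteq\mathbb R^{\mathcal O}$ of dimension at most $2S$. Take a basis $(e_j)$ of $\mathcal E$ and dual vectors $(\varphi_j)$ from Auerbach's lemma (see the appendix).

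For fixed actions, $p-\hat p$ lies in $\mathcal E^{\otimes n}$. Its coefficients in the product basis are obtained by testing against products of the $\varphi_j\in[-1,1]^{\mathcal O}$. A multilinear form on cubes is extremal at vertices, so each coefficient has modulus at most $3\xi$. Hence, for every choice of actions,

$$
|(p-\hat p)(o_1,a_1,\dots,o_n)|\le3\xi\prod_{i=1}^n\sum_j|e_j(o_i)|.
$$

Summing over the observations and using $|e_j|_1=1$ proves (6).

**Rewards.** Fix $a$ and a set $U\subseteq\mathcal O$ with $\max_s\mathbb O(U\mid s)>\xi/A$. Given the past, the second step of each block produces a pair in $U\times\{a\}$ with probability at least $\alpha\xi/A^2$. So the probability that some such set $U\times\{a\}$ is never visited is at most $A2^Oe^{-N\alpha\xi/A^2}\le\delta/2$. Outside this event, the observations never seen together with $a$ have mass at most $\xi/A$ in every state. Summing over $a$ completes the proof. ∎

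### C. Extrapolation Guarantee

The following inequality is the core of the paper. It does not use Assumption 1.

**Proposition 2.** *The word functions of any two $S$-state models satisfy*

$$
\|p-\hat p\|_t\le t^{c}\,\|p-\hat p\|_{2S-1}\qquad\text{for all }t\ge1 .
$$

*Proof.* The idea is that a vanishing determinant bounds the error at one length by products of errors at shorter and longer lengths. This prevents the error, divided by $(t+1)^c$, from peaking at a large $t$.

Put $f=p-\hat p$, $D_t=\|f\|_t$ and $d=2S$. Below, $\sigma$ ranges over permutations of $\{0,\dots,d\}$.

**Claim.** If $\ell\ge1$ and $d\ell\le t$, then

$$
D_t^{\,d+1}\le\sum_{\sigma\ne\mathrm{id}}\ \prod_{i=0}^dD_{t+(i-\sigma(i))\ell}. \tag{7}
$$

*Proof of Claim.* The number $f(uv)$ is the inner product in $\mathbb R^d$ of $(\nu B_u,-\hat\nu\hat B_u)$ and $(B_v\mathbf 1,\hat B_v\mathbf 1)$. Every matrix $(f(u_iv_j))_{i,j=0}^d$ is therefore singular. Expanding its determinant gives

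$$
\prod_{i=0}^d|f(u_iv_i)|\le\sum_{\sigma\ne\mathrm{id}}\ \prod_{i=0}^d|f(u_iv_{\sigma(i)})|. \tag{8}
$$

Let $\pi$ attain $D_t$. Sum (8) over all tuples $(z_0,\dots,z_d)\in(\Sigma_\pi^t)^{d+1}$, where $z_i=u_iv_i$ and $u_i$ has length $i\ell$. The left side becomes $D_t^{d+1}$.

On the right, fix $\sigma$ and all the prefixes $u_0,\dots,u_d$. The suffixes then vary independently of one another, with $v_j$ following the continuation of $\pi$ after $u_j$. This continuation is itself a policy, so the sum over the suffixes is at most

$$
\prod_{i=0}^d\|f(u_i\,\cdot)\|_{t-\sigma(i)\ell}.
$$

The $i$-th factor depends only on $u_i$. Summing over the prefixes $u_i\in\Sigma_\pi^{i\ell}$ and applying (2) proves the claim. ∎

Assume $f\ne0$. Since $D_t\le2$, the ratio $D_t/(t+1)^c$ attains a positive maximum at some $t_*$. As $D_0=0$, we have $t_*\ge1$.

Suppose that $t_*\ge d$, and let $\ell=\lfloor t_*/d\rfloor\ge(t_*+1)/(2d)$. For a given $\sigma$, the numbers $x_i=(i-\sigma(i))\ell/(t_*+1)$ lie in $(-1,1)$ and sum to zero. On this interval, $\log(1+x)\le x-x^2/4$. By maximality of $t_*$, and because $c\ge16d^2\log(6d)$,

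$$
\prod_i\frac{D_{t_*+(i-\sigma(i))\ell}}{D_{t_*}}
\le\prod_i(1+x_i)^c
\le\exp\Big(-\frac{c}{16d^2}\sum_i(i-\sigma(i))^2\Big)
\le\prod_i(6d)^{-|i-\sigma(i)|}.
$$

Distinct permutations have distinct displacement vectors $(i-\sigma(i))_i\in\mathbb Z^{d+1}$. So (7) yields

$$
1\le\Big(\sum_{j\in\mathbb Z}(6d)^{-|j|}\Big)^{d+1}-1=\Big(1+\frac2{6d-1}\Big)^{d+1}-1\le e^{6/11}-1<1,
$$

a contradiction. Thus $1\le t_*\le n$. For every $t\ge1$, we conclude that $D_t\le\big(\frac{t+1}{2}\big)^cD_{t_*}\le t^cD_n$. ∎

We will sum this bound against geometric weights. For $0<z<1$,

$$
\sum_{t\ge1}t^cz^{t-1}\le\sum_{t\ge1}t(t+1)\cdots(t+c-1)z^{t-1}=\frac{c!}{(1-z)^{c+1}}. \tag{9}
$$

*Proof of Corollary 1.* Fit a model using only the first constraint in (4). With restarts the blocks are independent, so the first two steps in the proof of Proposition 1 hold without Assumption 1, taking $b=2A^{n-1}$. They give (6) once $N\ge20nA^{n-1}(O+\log(A/\delta))/\xi^2$. By Proposition 2 and (9),

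$$
|V(\pi)-\hat V(\pi)|\le\sum_{t\ge1}\gamma^{t-1}\|p-\hat p\|_t\le\frac{3(2S)^n\,c!\,\xi}{(1-\gamma)^{c+1}}.
$$

Choose $\xi$ so that the right side equals $\epsilon$. ∎

### D. Prediction Guarantee

Under Assumption 1, the one-step prediction error does not grow with time at all.

**Proposition 3.** *Let two $S$-state models satisfy Assumption 1, and let $\hat{\mathbb O}>0$. For all $t\ge1$ and $\pi\in\Pi^\infty$,*

$$
\sum_{z\in\Sigma_\pi^t}\sum_o\big|p(zo)-p(z)\hat p(o\mid z)\big|\le10\cdot2^n\,c!\,\alpha^{-c-1}\,\|p-\hat p\|_n .
$$

*Proof.* We use the classical splitting construction [15], letting each model regenerate from its own initial distribution. We then apply Proposition 2 to the dynamics between regenerations.

**Renewal identities.** The matrices $P'_a=(P_a-\alpha\mathbf 1\nu)/(1-\alpha)$ are stochastic. Let $q$ be the word function of $(\nu,P',\mathbb O)$. Put $R(\varnothing)=1$ and $G(\varnothing)=0$, and for $u\in\Sigma^k$ with $k\ge1$ put

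$$
R(u)=\alpha p(u),\qquad G(u)=\alpha(1-\alpha)^{k-1}q(u).
$$

Substituting $P_a=\alpha\mathbf 1\nu+(1-\alpha)P_a'$ into the first $k-1$ transitions of $p(u)$ gives $R=I+G+G*G+\cdots$. This sum is finite on each word, so $R$ is the two-sided inverse of $I-G$. Define $\hat q,\hat R,\hat G$ in the same way for the second model. Then

$$
G-\hat G=(I-G)*(R-\hat R)*(I-\hat G),\qquad R-\hat R=R*(G-\hat G)*\hat R. \tag{10}
$$

**Error between regenerations.** Let $D=\|p-\hat p\|_n$. We have $\sum_k\|I-G\|_k=\sum_k\|I-\hat G\|_k=2$, and $\|R-\hat R\|_k\le\alpha D$ for $k\le n$. By (3) and the first identity in (10), $\|G-\hat G\|_n\le4\alpha D$. Since $\alpha\le1/2$, this gives $\|q-\hat q\|_n\le2^{n+1}D$. Applying Proposition 2 to $q,\hat q$, and then (9), we obtain

$$
\Gamma:=\sum_{k\ge1}\|G-\hat G\|_k\le2^{n+1}D\sum_{k\ge1}\alpha(1-\alpha)^{k-1}k^c\le2^{n+1}c!\,\alpha^{-c}D. \tag{11}
$$

**Prediction error.** Let $E=R*(G-\hat G)$. Since $\|R\|_k\le1$, inequality (3) gives $\|E\|_k\le\Gamma$ for all $k$. Take $z\in\Sigma^t_\pi$ and $o\in\mathcal O$, and let $x=(o,\pi(zo))$. Using $\hat R(zx)=\hat R(z)\hat p(o\mid z)$ and then $R-\hat R=E*\hat R$,

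$$
\begin{aligned}
\alpha\big(p(zo)-p(z)\hat p(o\mid z)\big)
&=(R-\hat R)(zx)-(R-\hat R)(z)\,\hat p(o\mid z)\\
&=E(zx)+\sum_{z=uv}E(u)\big[\hat R(vx)-\hat R(v)\hat p(o\mid z)\big].
\end{aligned}
$$

Sum the absolute values over $z$ and $o$. There are three kinds of terms.

- The terms $E(zx)$ contribute at most $\Gamma$.
- If $v$ is empty, the bracket has $\ell_1$ norm at most $2$ as a function of $o$. These terms contribute at most $2\Gamma$.
- If $v$ has length $k\ge1$, the bracket equals $\alpha\hat p(v)[\hat p(o\mid v)-\hat p(o\mid uv)]$. By Lemma 1, its $\ell_1$ norm is at most $2\alpha(1-\alpha)^k\hat p(v)$. By (2), these terms contribute at most $2\alpha(1-\alpha)^k\Gamma$.

Summing over $k$, the total is at most $5\Gamma$. Dividing by $\alpha$ and using (11) completes the proof. ∎

### E. Guarantee for Planning under Approximation

The usual simulation lemma would lose a factor $1/(1-\gamma)$. We avoid this by bounding the span of the value function, as is common for average-reward problems [8]. Let $W(w)=\max_a\hat Q_K(w,a)$. The choices in Theorem 1 ensure that

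$$
(1-\alpha)^m\le\alpha\epsilon_0/40,\qquad\gamma^K\le\epsilon_0/10. \tag{12}
$$

**Lemma 2.** *Under (4) and (12), $\mathrm{sp}(W)\le4/\alpha$.*

*Proof.* Let $U(b)$ be the optimal value of the fitted POMDP, with reward $\hat r$, from initial distribution $b$. As a supremum of linear functions, $U$ is convex. Write $U_+=\sup U$ and $U_-=\inf U$.

After a transition, the belief $b$ has entries at least $\alpha$. For any distribution $b'$, it can thus be written as $\alpha b'+(1-\alpha)b''$ with $b''$ a distribution. Hence $U(b)\le\alpha U_-+(1-\alpha)U_+$. The Bellman equation gives

$$
U_+\le1+\gamma\big(\alpha U_-+(1-\alpha)U_+\big),\qquad U_-\ge-1+\gamma U_- .
$$

Subtracting, we get $\mathrm{sp}(U)\le2/\alpha$. So the optimal action-value function $Q^\star(h,a)$ of the fitted POMDP has span at most $2+2/\alpha\le3/\alpha$.

Let $d_k=\sup_{h,a}|\hat Q_k(\langle h\rangle,a)-Q^\star(h,a)|$. Comparing (5) with the Bellman equation for $Q^\star$ and using Lemma 1 gives $d_k\le\gamma d_{k-1}+3(1-\alpha)^m/\alpha$. Since $d_0\le1/(1-\gamma)$, (12) implies $d_K\le\epsilon\le1$. Therefore $\mathrm{sp}(W)\le3/\alpha+2\le4/\alpha$. ∎

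*Proof of Theorem 1.* Fix data for which the conclusions of Proposition 1 hold. Consider a new run of the true POMDP from $\mu$ under any policy, and let $w_t=\langle h_t\rangle$. Let $k=m$. If $\mu=\nu$, we may also take $k=1$.

For $t\ge k$, we compare four predictions in turn:

$$
p_\mu(\cdot\mid h_ta_t),\qquad p(\cdot\mid h_ta_t),\qquad \hat p(\cdot\mid h_ta_t),\qquad \hat p(\cdot\mid w_ta_t).
$$

The first two coincide if $\mu=\nu$. Otherwise $t\ge m$, and Lemma 1 bounds their $\ell_1$ distance by $2(1-\alpha)^m$. The same bound holds for the last two. For the middle pair, we use $p_\mu\le p/\alpha$, Proposition 3 and (6). Their expected distance is at most $30(4S)^nc!\,\alpha^{-c-2}\xi=\alpha\epsilon_0/20$. By (12),

$$
\mathbb E\,\big|p_\mu(\cdot\mid h_ta_t)-\hat p(\cdot\mid w_ta_t)\big|_1\le3\alpha\epsilon_0/20 .
$$

We also have $\mathbb E|r_t-\hat r(o_t,a_t)|\le\xi\le\epsilon_0/10$ and $\max|\hat Q_{K+1}-\hat Q_K|\le\gamma^K\le\epsilon_0/10$. Combining these bounds with (5) and Lemma 2,

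$$
\Big|\mathbb E\big[r_t+\gamma W(w_{t+1})-\hat Q_K(w_t,a_t)\big]\Big|
\le\frac{\epsilon_0}{10}+\frac{\epsilon_0}{10}+\frac{\mathrm{sp}(W)}2\cdot\frac{3\alpha\epsilon_0}{20}\le\frac{\epsilon_0}2. \tag{13}
$$

Fix $\pi\in\Pi^\infty$, and let $\pi'$ switch from $\pi$ to $\pi^m$ at time $k$. We always have $\hat Q_K(w_t,a_t)\le W(w_t)$, with equality under $\pi'$ for $t\ge k$. Multiply (13) by $\gamma^{t-k}$ and sum over $t\ge k$. The $W$ terms telescope, leaving

$$
V_k(\pi)\le\mathbb E\,W(w_k)+\epsilon/2,\qquad V_k(\pi')\ge\mathbb E\,W(w_k)-\epsilon/2 .
$$

The law of $w_k$ is the same under both policies, so $V_k(\pi)-V_k(\pi')\le\epsilon$. ∎

## V. Proof of Theorem 2

We embed a linear system driven by the actions into a POMDP whose observations carry a weak signal. We then choose the system in two standard ways: by matching moments with finite differences, and by a combination lock as in [2].

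### A. Reduction to Linear Systems

Let $d=S-1$, $\theta=1/(6S)$, $\mathcal S=\{0,\dots,d\}$, $\mathcal A=[A]$ and $\mathcal O=\{\pm1\}$. Give a distribution $b$ the coordinates $x(b)=(b(i)-1/S)_{i\in[d]}$, so that $|x(b)|_1\le2$. Write $x(s)$ for the coordinates of the point mass at $s$.

Take matrices $M_a$ of $\ell_1$ operator norm at most $\theta$, and vectors $g_a$ with $|g_a|_1\le\theta$. Take also $v\in[-1,1]^d$, costs $\lambda(a)\in[0,1]$, and $0<\kappa\le1/4$. These define a POMDP as follows.

- The row $P_a(s,\cdot)$ has coordinates $M_ax(s)+g_a$. Its entries are at least $1/S-3\theta=1/(2S)$.
- The observation in state $s$ has mean $\kappa v^\top x(s)$. Thus $\mathbb O\ge1/4$.
- The reward is $r(o,a)=(o-\kappa\lambda(a))/2$, and $\mu=\bar\mu$.

Let $\bar x_1=0$, $\bar x_{t+1}=M_{a_t}\bar x_t+g_{a_t}$ and $y_t=v^\top\bar x_t$. Then $|y_t|\le1$. Conditioning on one observation moves the belief by at most $4\kappa/(1-2\kappa)\le8\kappa$ in $\ell_1$, and a transition contracts coordinate differences by $\theta$. By induction, the belief before observing $o_t$ has coordinates within $2\theta^{t-1}+\kappa$ of $\bar x_t$. Hence

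$$
\big|\mathbb E[o_t\mid h_{t-1},a_{t-1}]-\kappa y_t\big|\le\kappa(2\theta^{t-1}+\kappa). \tag{14}
$$

**Values.** Each construction below specifies a number $\Delta>0$ that depends only on $S$. We set $\kappa=8(1-\gamma)\epsilon/\Delta$, which is at most $1/4$ for $\gamma$ close to $1$. The notation $o(1)$ refers to $\gamma\to1$ with $S,A$ fixed, uniformly in $\pi$ and $\epsilon\le1$. Let $\mathbb E^0_\pi$ denote expectation when the observations are independent fair signs, and put

$$
J(\pi)=(1-\gamma)\,\mathbb E^0_\pi\sum_{t\ge1}\gamma^{t-1}\big(y_{t+1}-\lambda(a_t)\big).
$$

We claim that $V(\pi)=(4\epsilon/\Delta)(J(\pi)+o(1))$. By (14), this holds with $y_t$ in place of $y_{t+1}$ and the true expectation in place of $\mathbb E_\pi^0$. Shifting the index changes $J$ by at most $1-\gamma$. Each observation has conditional KL divergence at most $4\kappa^2$ from a fair sign. By Pinsker's inequality, the two laws of $h_t$ are therefore within $\kappa\sqrt{8t}$ in $\ell_1$. Changing the expectation thus costs at most $6\kappa/\sqrt{1-\gamma}=o(1)$, which proves the claim.

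Consequently, every $\epsilon$-optimal policy has *gap* $\sup J-J(\pi)$ at most $\Delta/4+o(1)$.

**Information.** Suppose that two systems, with outputs $y,y'$ and the same costs, have the following properties.

- **(i)** Every policy has gap at least $\Delta/2-o(1)$ in one of them.
- **(ii)** When the learner runs in the first, $\sum_{t\le T}\mathbb E(y_t-y_t')^2\le\omega T$, where $\omega>0$ depends only on $S$ and $A$.

For $\gamma$ close to $1$, no policy is $\epsilon$-optimal in both. By the Bretagnolle–Huber inequality (see the appendix), the KL divergence between the two laws of the data is at least $\log(1/(4\delta))$.

The reward function is common to both systems, so rewards carry no additional information. Two signs with means $z,z'\in[-1/2,1/2]$ have divergence at most $(z-z')^2/(1-z'^2)\le\frac43(z-z')^2$. The chain rule and (14) give

$$
\log\frac1{4\delta}\le\frac43\kappa^2\sum_{t\le T}\mathbb E\big(|y_t-y_t'|+4\theta^{t-1}+2\kappa\big)^2\le4\kappa^2\big(\omega T+17+4\kappa^2T\big).
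$$

For $\gamma$ close to $1$, we have $4\kappa^2\le\omega$ and $68\kappa^2\le\frac12\log2$. Since $\delta\le1/8$, it follows that

$$
T\ge\frac{\log(1/(4\delta))}{16\kappa^2\omega}\ge\frac{\Delta^2}{3072\,\omega}\cdot\frac{\log(1/\delta)}{(1-\gamma)^2\epsilon^2}. \tag{15}
$$

### B. Uniformly Random Actions

*Proof of (a).* We build systems $+$ and $-$. Their $d$ coordinates are indexed by the odd and the even $i\in\{0,\dots,2d-1\}$, respectively. In both, take $v=\mathbf 1$ and

$$
M_1=\mathrm{diag}\Big(\frac{\theta i}{2d}\Big),\qquad g_1(i)=\theta\,2^{2-2d}\binom{2d-1}{i},
$$

with $M_a=0$ and $g_a=0$ for $a\ne1$. If the actions up to time $t$ end in a run of exactly $k$ ones, then $y_{t+1}$ equals $Y_k^\pm=\sum_{0\le j<k}v^\top M_1^jg_1$. This is nondecreasing in $k$ and at most $1$.

The $j$-th summands of $Y^+$ and $Y^-$ differ by a positive multiple of

$$
\sum_{i=0}^{2d-1}(-1)^{2d-1-i}\binom{2d-1}{i}i^j ,
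$$

where $0^0=1$. This sum counts the surjections from a set of size $j$ onto a set of size $2d-1$. It is zero for $j<2d-1$ and positive otherwise. Put $\Delta=(Y_\infty^+-Y_\infty^-)/2>0$. Then $Y_k^+=Y_k^-$ for $k<2d$, and $0\le Y_k^+-Y_k^-\le2\Delta$ for all $k$. Under uniform actions, the current run has length at least $2d$ with probability at most $A^{-2d}$. So (ii) holds with $\omega=4\Delta^2A^{-2d}$.

Let $\lambda(1)=(Y^+_\infty+Y^-_\infty)/2$ and $\lambda(a)=0$ for $a\ne1$. Let $F=(1-\gamma)\mathbb E_\pi^0\sum_t\gamma^{t-1}\mathbf 1\{a_t=1\}$ be the discounted frequency of action $1$. Then $J^+(\pi)\le\Delta F$ and $J^-(\pi)\le-\Delta F$. Always playing $1$ gives $J^+=\Delta-o(1)$, and never playing it gives $J^-=0$. The two gaps therefore sum to at least $\Delta-o(1)$, which proves (i). Now apply (15). ∎

### C. Adaptive Actions

*Proof of (b).* Let $v$ be the last coordinate vector. The null system has $M_a=0$ and $g_a=0$. For each key $k\in[A]^d$ with $k_d\ne A$, define a system by

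$$
\bar x_{t+1}(1)=\theta\,\mathbf 1\{a_t=k_1\},\qquad \bar x_{t+1}(i)=\theta\,\mathbf 1\{a_t=k_i\}\,\bar x_t(i-1)\quad(2\le i\le d).
$$

Its output $y_{t+1}$ is $\theta^d$ if the last $d$ actions spell $k$, and zero otherwise. There are at least $A^d/2$ keys, and at most one is completed at each step. So some key is completed at most $2T/A^d$ times in expectation under the null system. For the null system and this key, (ii) holds with $\omega=2\theta^{2d}A^{-d}$.

Let $\lambda(A)=0$, and give every other action the cost $\lambda_0=\theta^d/(2d)$. Let $F$ be the discounted frequency of the actions other than $A$. In the null system, the gap is $\lambda_0F$. In the keyed system, $J(\pi)\le\theta^dF$, while repeating the key achieves at least $\lambda_0-o(1)$. The gap there is at least $\lambda_0(1-2dF)-o(1)$.

The larger gap is therefore at least $\lambda_0/(2d+1)-o(1)$. This proves (i) with $\Delta=\theta^d/(d(2d+1))$. Since $\Delta^2/\omega\ge A^d/(8S^4)$, (15) completes the proof. ∎

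## VI. Conclusion

A near-optimal policy may need long windows, but blocks of length $2S-1$ carry enough information to learn it. This gives the optimal rate $((1-\gamma)\epsilon)^{-2}$ under positive transitions alone and, for uniform exploration, the exact exponent of $A$.

Three questions remain open. We do not know the best dependence of the prefactor on $S$ and $\alpha$. For adaptive exploration, our bounds place the exponent of $A$ between $S-1$ and $2S-2$. Finally, it would be useful to replace the exhaustive search in (4) by a faster procedure.

## Appendix

*Proof of Lemma 1.* Write $u=x_1\cdots x_k$ with $x_i=(o_i,a_i)$. Let $\chi_i=B_{x_i}\cdots B_{x_k}\mathbf 1$ and $\chi_{k+1}=\mathbf 1$. These vectors are nonnegative and nonzero. Given $u$, the states $s_1,\dots,s_{k+1}$ form a Markov chain with kernels

$$
\frac{P_{a_i}(s,s')\chi_{i+1}(s')}{\sum_{s''}P_{a_i}(s,s'')\chi_{i+1}(s'')}\ \ge\ \alpha\,\frac{\chi_{i+1}(s')}{\sum_{s''}\chi_{i+1}(s'')}.
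$$

The kernels do not depend on the initial distribution. By the displayed bound, each contracts $\ell_1$ distances between distributions by $1-\alpha$. Applying $\mathbb O$ to the law of $s_{k+1}$ does not increase the distance. ∎

**A single trajectory cannot give optimality from time 1 for every $\mu$.** Let $\mathcal S=\mathcal A=\mathcal O=\{0,1\}$. Let $P_a(s,1)$ be $3/4$ if $a=s$ and $1/4$ otherwise. Take $\mathbb O(s\mid s)=2/3$, $r(o,a)=o$ and $\gamma=1/100$. Consider the two instances $\mu(1)=1/5$ and $\mu(1)=4/5$. Both satisfy the assumptions of [1].

In each instance, $o_1=1$ has probability at least $1/3$. Given this observation, the state favored by $\mu$ has posterior probability at least $2/3$. Playing the action that does not match this state lowers the conditional mean of $r_2$ by at least $1/18$. It therefore costs at least $\gamma/54-\gamma^2/(1-\gamma)>10^{-5}$ in value. So no policy is $10^{-5}$-optimal in both instances.

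For every learner and every $T$, however, the two laws of the data have likelihood ratio in $[1/4,4]$. Success with probability $1-\delta$ in both requires $(1-\delta)/4\le\delta$, that is, $\delta\ge1/5$.

**Standard results used above.**

- *Freedman's inequality* [16]. If $Y_1,\dots,Y_N$ are martingale differences with $|Y_j|\le b$ and conditional variances at most $b$, then for $x>0$,
$$\Pr\Big(\Big|\sum_jY_j\Big|\ge Nx\Big)\le2\exp\Big(-\frac{Nx^2}{2b(1+x/3)}\Big).$$
- *Auerbach's lemma* [17], combined with the Hahn–Banach theorem. Every subspace of $\mathbb R^{\mathcal O}$ has a basis $(e_j)$ with $|e_j|_1=1$, together with vectors $\varphi_j\in[-1,1]^{\mathcal O}$ such that $\varphi_i^\top e_j=\mathbf 1\{i=j\}$.
- *The Bretagnolle–Huber inequality* [18, Theorem 14.2]. For probability measures $P,P'$ and an event $E$, we have $P(E^c)+P'(E)\ge\frac12e^{-\mathrm{KL}(P\|P')}$.

## References

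[1] P. Jordan and M. Kamgarpour, "Model-based learning of near-optimal finite-window policies in POMDPs," arXiv:2604.01024, 2026.

[2] A. Krishnamurthy, A. Agarwal, and J. Langford, "PAC reinforcement learning with rich observations," *NeurIPS*, 2016.

[3] A. D. Kara and S. Yüksel, "Near optimality of finite memory feedback policies in partially observed Markov decision processes," *JMLR*, 2022.

[4] S. Cayci, N. He, and R. Srikant, "Finite-time analysis of natural actor-critic for POMDPs," *SIAM J. Math. Data Sci.*, 2024.

[5] A. Anjarlekar, S. R. Etesami, and R. Srikant, "Scalable policy-based RL algorithms for POMDPs," arXiv:2510.06540, 2025.

[6] V. Zaccaria, P. Jordan, T. Ni, G. A. Susto, and M. Kamgarpour, "Finite-time guarantees for constrained reinforcement learning under partial observability," arXiv:2610.21548, 2026.

[7] Y. Hu and S. Wager, "Off-policy evaluation in partially observed Markov decision processes under sequential ignorability," arXiv:2110.12343, 2021.

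[8] Y. Xiong, N. Chen, X. Gao, and X. Zhou, "Sublinear regret for learning POMDPs," *Production and Operations Management*, 2022.

[9] J. Zhang, S. Amin, J. Zhang, and P. Jaillet, "From likelihood convergence to parameter convergence in POMDPs," arXiv:2611.12575, 2026.

[10] A. Paz, *Introduction to Probabilistic Automata*. Academic Press, 1971.

[11] K. Abraham, E. Gassiat, and Z. Naulet, "Fundamental limits for learning hidden Markov model parameters," arXiv:2106.12936, 2021.

[12] A. Sekhari, C. Dann, M. Mohri, Y. Mansour, and K. Sridharan, "Agnostic reinforcement learning with low-rank MDPs and rich observations," *NeurIPS*, 2021.

[13] J. Kwon, Y. Efroni, C. Caramanis, and S. Mannor, "Reward-mixing MDPs with a few latent contexts are learnable," arXiv:2210.02594, 2022.

[14] R. van Handel, *Hidden Markov Models*. Lecture notes, Princeton University, 2008.

[15] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*. Springer, 1993.

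[16] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, 1975.

[17] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces I*. Springer, 1977.

[18] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.
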